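# Nesterov Momentum without Restart for Pixel Super-Resolution Phase Retrieval via Phase-Lagged Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem for accelerated Wirtinger flow (AWF) in pixel super-resolution phase retrieval requires zero momentum. We remove this restriction by changing the gradient: where the predicted amplitude falls below the measured one, the phase is taken from the iterate before extrapolation. At zero momentum the algorithm is unchanged. With the original step size, for arbitrary matrices, data and total variation weights, and for any momentum sequence in $[0,1]$, every cluster point is stationary and the best stationarity gap after $T$ steps is $O(1/T)$. The whole sequence converges if the momentum is bounded away from one. For Nesterov's schedule $t/(t+3)$, it converges from every initial point at rate $O(t^{-2})$ on almost every instance. Here "almost every" refers to the data alone if the problem is unregularized or the measurements are injective up to phase, and otherwise also to the weights or the matrices. A $2\times2$ example shows that unmodified AWF can fail to converge, at any admissible step size, whenever its momentum is bounded away from zero.

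**Keywords:** phase retrieval; pixel super-resolution; Wirtinger flow; Nesterov acceleration; total variation; Łojasiewicz inequality

## 1. Introduction

Pixel super-resolution (PSR) phase retrieval reconstructs a complex image from intensities that have been summed over sensor pixels. Gao, Yang and Cao [1] minimize an amplitude loss plus total variation (TV) by a proximal gradient method with Nesterov's momentum [2,3]. Their experiments owe their speed to the momentum, but their convergence theorem assumes that it is zero.

The same gap appears in ptychography and related problems [4–6]. Pauwels et al. [7] proved convergence of the iterates without momentum for Fourier measurements and convex semialgebraic priors, and left an inertial variant open. The closest result with momentum that we know is that of Nenov et al. [8]. It covers the fast Griffin–Lim iteration with constant momentum below $1/2$ and no regularizer. The iterates converge provided that only finitely many of them meet the nonsmooth set.

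General nonconvex methods offer two remedies. One is to control the extrapolation by tests on function values [9,10]. The other is the extrapolated difference-of-convex algorithm of Wen, Chen and Pong [11,12], analyzed there for momentum bounded away from one. For the natural splitting of the amplitude loss, it evaluates every phase before extrapolation. When the measurement operator is an isometry and the step is maximal, the momentum then cancels from the update entirely.

In this work, we lag the phase only at pixels with a negative amplitude residual. This gives a global energy inequality for every momentum sequence in $[0,1]$, without restarts or function-value tests. We then show that generic instances have Łojasiewicz exponent $1/2$ at every stationary point, which yields convergence rates from every initial point. Known genericity results [13] perturb the objective by a linear term, which destroys the global phase symmetry. Our perturbations preserve it, and we allow both nonsmooth and nonisolated stationary points. Other ways of obtaining exponents under symmetry are developed in [14]. Finally, we show by an example that some modification of AWF is necessary.

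## 2. Problem Formulation

### 2.1. Forward Model

The model of [1] consists of $K$ intensity images $S|A_kx|^2$ of a sample $x\in\mathbb C^n$. The matrices $A_k$ are complex, and the binning matrix $S$ has nonnegative entries. For pixel $i$ of image $k$, write $j=(k,i)$ and set

$$B_j=K^{-1/2}\operatorname{diag}(S_{i,:})^{1/2}A_k,\qquad a_j(x)=\|B_jx\|.$$

Let $y_j\ge0$ be the measured amplitude divided by $\sqrt K$. The data need not be consistent with any sample. Stack the $B_j$ into $B$, assume $B\neq0$, and put

$$Q=B^{\mathsf H}B=\frac1K\sum_kA_k^{\mathsf H}\operatorname{diag}(S^{\mathsf T}\mathbf 1)A_k,\qquad L=\rho(Q),$$

where $\rho$ is the spectral radius. We use the real inner product $\langle v,w\rangle=\operatorname{Re}(v^{\mathsf H}w)$. We set $\operatorname{sgn}v=v/\|v\|$ for $v\ne0$, and $\operatorname{sgn}0$ may be any vector in the closed unit ball.

### 2.2. Regularized Inversion

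The objective is

$$\Phi=F+R,\qquad F(x)=\frac12\sum_j(a_j(x)-y_j)^2,\qquad R(x)=\sum_l\lambda_l|D_lx|.\tag{1}$$

Here $D_l$ are the rows of an arbitrary matrix $D$, the weights $\lambda_l$ are positive, and the sum may be empty. Finite differences with equal weights give the objective of [1].

Gradients are taken in the real sense, so they are twice the Wirtinger gradients. A Wirtinger step $\gamma$ therefore corresponds to the real step $\eta=\gamma/2$.

To treat the nonsmooth points of $F$, let $\mathcal P=\{p=(p_j):\|p_j\|\le1\}$ and define

$$f(x,p)=\sum_jB_j^{\mathsf H}(B_jx-y_jp_j),\qquad \varepsilon(x,p)=\sum_jy_j\big(a_j(x)-\langle p_j,B_jx\rangle\big)\ge0.$$

The Clarke subdifferential $\partial F(x)$ consists of the vectors $f(x,p)$ with $p\in\mathcal P$ and $\varepsilon(x,p)=0$. We call $x$ *stationary* if $0\in\partial F(x)+\partial R(x)$. This holds exactly when the *stationarity gap*

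$$\Delta(x)=\min_{p\in\mathcal P,\ r\in\partial R(x)}\Big\{\frac\eta2\|f(x,p)+r\|^2+\varepsilon(x,p)\Big\}\tag{2}$$

vanishes. The gap is lower semicontinuous, because $\partial R$ is bounded and has closed graph.

The gap also controls the usual squared residual. If $a_j(x)\ge cy_j$ for all $j$, with $c>0$, then $\sum_jy_j^2\|p_j-\operatorname{sgn}B_jx\|^2\le2\varepsilon(x,p)/c$. Hence

$$\operatorname{dist}\big(0,\nabla F(x)+\partial R(x)\big)^2\le(2/\eta+2L/c)\,\Delta(x).$$

## 3. Derivation of Algorithms

### 3.1. Phase-Lagged Wirtinger Flow

Starting from $x^{-1}=x^0$, we iterate

$$u^t=x^t+\beta_t(x^t-x^{t-1}),\tag{3}$$

$$g^t=\sum_j\big(a_j(u^t)-y_j\big)B_j^{\mathsf H}q_j^t,\qquad q_j^t=\begin{cases}\operatorname{sgn}B_ju^t,&a_j(u^t)\ge y_j,\\ \operatorname{sgn}B_jx^t,&a_j(u^t)<y_j,\end{cases}\tag{4}$$

$$x^{t+1}=\operatorname{prox}_{\eta R}(u^t-\eta g^t).\tag{5}$$

AWF is the same iteration with $q_j^t=\operatorname{sgn}B_ju^t$ at every pixel, so the two coincide when $\beta_t\equiv0$. (In [1], the Wirtinger step is paired with $\operatorname{prox}_{\gamma R}$. This is (5) with the weights doubled.)

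The reason for (4) is that $a_j$ is convex. Its linearization at $u^t$ underestimates $a_j(x^t)$. In a descent argument, this error has a harmless sign when multiplied by a positive residual, and a harmful sign when multiplied by a negative one. Using the subgradient at $x^t$ reverses the sign in the second case.

Since $Bu^t$ is a linear combination of $Bx^t$ and $Bx^{t-1}$, each iteration still needs one forward pass, one adjoint pass and one proximal step. One additional set of fields must be stored.

### 3.2. Convergence Analysis

The theorem of [1] assumes $\beta_t\equiv0$ and

$$\gamma\le2K\Big/\sum_k\rho\big(A_k^{\mathsf H}\operatorname{diag}(S^{\mathsf T}\mathbf 1)A_k\big).\tag{6}$$

Condition (6) implies $\gamma\le2/L$, so the following result contains that theorem. Proofs are given in the Supplementary Materials below.

**Convergence Theorem 1.** *Consider (3)–(5) for any instance of (1), any $x^0$ and any $\beta_t\in[0,1]$.*

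**(a)** *If $0<\gamma\le2/L$, the iterates are bounded, every cluster point is stationary, and*

$$\sum_{t\ge1}\Delta(x^t)\le\Phi(x^0)-\inf\Phi.$$

*In particular, $\min_{1\le t\le T}\Delta(x^t)\le\Phi(x^0)/T$.*

**(b)** *If in addition $\beta_t=t/(t+3)$, then $x^t-x^{t-1}\to0$ and $\Phi(x^t)$ converges.*

**(c)** *If $\beta_t\le\bar\beta<1$ and $0<\gamma<4/((1+\bar\beta)L)$, then $\sum_t\|x^t-x^{t-1}\|<\infty$ and $x^t$ converges to a stationary point.*

The next result gives convergence of the whole sequence for Nesterov's schedule.

**Convergence Theorem 2.** *Fix $S$ and $D$, and consider one of the following families of instances, with all $y_j>0$.*

1. *The $A_k$ are fixed and arbitrary. The parameters are $y$ and the individual weights $\lambda_l$, or only $y$ when $R=0$.*
2. *The weights and the $A_k$ are fixed, and $a(x)$ determines every $x$ up to a global phase. The parameter is $y$.*
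3. *The weights are fixed. The parameters are $y$ and the entries of the $A_k$.*

*Outside a Lebesgue null set of parameters, the following statements hold for every $x^0$.*

**(a)** *If $\beta_t=t/(t+3)$ and $0<\gamma\le2/L$, the iterates (3)–(5) converge to a stationary point $x^*$, and*

$$\|x^t-x^*\|=O(t^{-2}),\qquad|\Phi(x^t)-\Phi(x^*)|+\Delta(x^t)=O(t^{-6}).$$

**(b)** *Under the assumptions of Theorem 1(c), the iterates converge R-linearly.*

The null set does not depend on $x^0$, $\gamma$ or $\beta_t$, although the constants in the rates may. Part (b) includes the unmodified zero-momentum algorithm of [1]. Families 1 and 3 allow underdetermined measurements.

## 4. Comparison with AWF

### 4.1. Failure of the Unmodified Iteration

**Proposition 1.** *Let $0<\gamma\le2$ and $0<b\le1$. There are a TV-regularized instance on a $2\times2$ image and an initial point with the following properties. The data are noiseless, and the right side of (6) equals $2$. For every schedule with $\beta_t\in[b,1]$ for $t\ge1$, AWF fails to converge, even up to a global phase.*

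Taking $b=1/4$ covers $\beta_t=t/(t+3)$. Thus parts (b) and (c) of Theorem 1 are false for AWF.

*Proof.* Consider the orthonormal images

$$h_1=\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad h_2=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

The sum of the four absolute differences between adjacent pixels satisfies $\mathrm{TV}(x)\ge2|h_1^{\mathsf T}x|+2|h_2^{\mathsf T}x|$, with equality on the span of $h_1,h_2$. On their real span, which we identify with $\mathbb R^2$, the proximal map of $\eta\lambda\mathrm{TV}$ is therefore coordinatewise soft thresholding at $2\eta\lambda$.

Choose $\vartheta\in(0,\pi/4)$ with $\tan\vartheta<b\eta/2$, and put

$$\kappa=\eta\sin\vartheta,\qquad2\lambda=\cos\vartheta+\sin\vartheta-\kappa>0.$$

Take $K=1$, $S=I$ and $y=(1,1)$. Let $A_1$ have the rows $\cos\vartheta\,h_1^{\mathsf T}+\sin\vartheta\,h_2^{\mathsf T}$ and $-\sin\vartheta\,h_1^{\mathsf T}+\cos\vartheta\,h_2^{\mathsf T}$. These are orthonormal, so the data are consistent and (6) reads $\gamma\le2$.

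Suppose that

$$0<u_1\le2\kappa,\qquad u_1\tan\vartheta<u_2\le\kappa.\tag{7}$$

Then both entries of $A_1u$ are positive, and

$$u-\eta\nabla F(u)=(1-\eta)u+\eta(\cos\vartheta-\sin\vartheta,\ \cos\vartheta+\sin\vartheta).$$

The first coordinate lies in $[0,2\eta\lambda]$, because $2(1-\eta)\kappa+\eta\kappa\le2\eta\sin\vartheta$. The next iterate is therefore $(0,r)$, where $r=(1-\eta)u_2+\eta\kappa\in[\eta\kappa,\kappa]$. Both $F$ and $R$ are invariant under quarter turns of the plane, so the rotated versions of this statement also hold.

Start at $x^0=(\kappa,\kappa)$, which satisfies (7). Then $x^1=(0,\kappa)$, and $u^1$ is the quarter turn of $(\kappa,\beta_1\kappa)$, which again satisfies (7).

From $t=2$ on, we have inductively, up to quarter turns, $x^{t-1}=(0,-r')$ and $x^t=(r,0)$ with $r,r'\in[\eta\kappa,\kappa]$. Then $u^t=((1+\beta_t)r,\beta_tr')$ satisfies (7), which continues the induction. Consecutive iterates thus remain orthogonal, with norms at least $\eta\kappa$. ∎

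### 4.2. Retained Acceleration

The difference between (4) and the AWF gradient is a sum of residuals multiplied by phase increments. It is of second order near an exact solution with nonzero amplitudes. The following bound shows that the accelerated rate of [2,3] is retained, on a horizon that grows without bound as the misfit and the initial error tend to zero.

**Proposition 2.** *Let $z$ minimize $\Phi$, and suppose that $a_{\min}=\min_ja_j(z)>0$. Put*

$$\nu=\max_j\big(y_j/a_j(z)-1\big)_+,\qquad\mathcal E_0=\|x^0-z\|^2+2\eta\big(\Phi(x^0)-\Phi(z)\big).$$

*If $\beta_t=t/(t+3)$, $0<\gamma\le2/L$ and $2T(T+5)(\nu+2L\mathcal E_0/a_{\min}^2)\le1$, then (3)–(5) satisfy*

$$\Phi(x^T)-\Phi(z)\le\frac{4\mathcal E_0}{\eta(T+2)^2}.$$

## 5. Conclusions

The theorem of [1] cannot be extended to AWF as originally defined. After lagging the phase at pixels with negative residual, the same step size gives stationary cluster points for every momentum sequence in $[0,1]$. The whole sequence converges on every instance if the momentum is bounded away from one, and on the generic instances of Theorem 2 for Nesterov's schedule.

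For that schedule, we have not proved convergence of the whole sequence on the remaining instances. These may include a fixed noninjective optical system with equal TV weights. Our results assume exact proximal steps, and the limits need not be global minimizers.

## Supplementary Materials

Write $\Phi_t=\Phi(x^t)$, $\Delta_t=\Delta(x^t)$, and

$$d^t=x^t-x^{t-1},\qquad V_t=\frac{\|d^t\|^2}{2\eta},\qquad M=\eta^{-1}I-Q.$$

The constant $C$ may change from line to line.

### S1. The Energy Inequality

**Lemma 1.** *Write $x=x^t$, $u=u^t$, $x^+=x^{t+1}$ and $w=x^+-u$. There is $p\in\mathcal P$ such that $-Mw\in f(x^+,p)+\partial R(x^+)$ and, for every $z$,*

$$\Phi(x^+)+\varepsilon(x^+,p)+\frac12\langle w,Mw\rangle+\frac{\|z-x^+\|^2}{2\eta}\le\Phi(z)+\frac{\|z-u\|^2}{2\eta}+\Gamma(z),\tag{S1}$$

*where*

$$\Gamma(z)=\sum_j(y_j-a_j(u))_+\big(a_j(z)-\langle\operatorname{sgn}B_jx,B_jz\rangle\big)-\frac12\|a(z)-a(u)\|^2.$$

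*Proof.* Let $\mu_j=\min\{a_j(u),y_j\}$ and define

$$y_jp_j=\mu_j\operatorname{sgn}B_ju+(y_j-\mu_j)\operatorname{sgn}B_jx,$$

with $p_j=0$ if $y_j=0$. Then $p\in\mathcal P$, and checking the two cases in (4) gives $g^t=f(u,p)$. Consider

$$J(z)=\Phi(z)+\varepsilon(z,p)+\tfrac12\langle z-u,M(z-u)\rangle.$$

The function $J-R$ is quadratic, with Hessian $\eta^{-1}I$ and gradient $g^t$ at $u$. Hence $x^+$ minimizes $J$. The optimality condition is the asserted inclusion, and strong convexity shows that the left side of (S1) is at most $J(z)$.

Since $\mu_j\le a_j(u)$,

$$\begin{aligned}\mu_j\big(a_j(z)-\langle\operatorname{sgn}B_ju,B_jz\rangle\big)&\le a_j(u)a_j(z)-\langle B_ju,B_jz\rangle\\&=\tfrac12\|B_j(z-u)\|^2-\tfrac12(a_j(z)-a_j(u))^2.\end{aligned}$$

Thus $\varepsilon(z,p)\le\frac12\|B(z-u)\|^2+\Gamma(z)$, so $J(z)$ is at most the right side of (S1). ∎

At $z=x$ the sum in $\Gamma$ vanishes. Lemma 1 therefore gives

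$$\Phi_{t+1}+V_{t+1}+\varepsilon(x^+,p)+\tfrac12\langle w,Mw\rangle+\tfrac12\|a(x^t)-a(u^t)\|^2\le\Phi_t+\beta_t^2V_t,\tag{S2}$$

$$\Delta_{t+1}\le\varepsilon(x^+,p)+\tfrac\eta2\|Mw\|^2.\tag{S3}$$

If $\eta L\le1$, then $0\preceq M\preceq\eta^{-1}I$, so $\eta M^2\preceq M$. In that case

$$\Phi_{t+1}+V_{t+1}+\Delta_{t+1}+\tfrac12\|a(x^t)-a(u^t)\|^2\le\Phi_t+\beta_t^2V_t.\tag{S4}$$

The energy $\Phi_t+V_t$ is the standard one for extrapolated methods; see [11].

We also note that **a bound on $\Phi_t$ implies a bound on $x^t$**. It bounds $Bx^t$ and $Dx^t$, and hence the component of $x^t$ orthogonal to $\mathcal N=\ker B\cap\ker D$. Both $g^t$ and all subgradients of $R$ are orthogonal to $\mathcal N$. Since $d^0=0$, the component of $x^t$ in $\mathcal N$ is constant.

### S2. A Łojasiewicz Inequality for the Gap

In the spirit of [7,12], we treat the phases as additional variables. For $\omega=(x,p)\in\mathbb C^n\times\mathcal P$, let

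$$H(\omega)=\Phi(x)+\varepsilon(x,p)=\tfrac12\|Bx\|^2-\sum_jy_j\langle p_j,B_jx\rangle+\tfrac12\|y\|^2+R(x),$$

and let $H=+\infty$ elsewhere. This is a polynomial plus a convex function. Its subdifferential has closed graph and consists of the pairs $\zeta=(\zeta^x,\zeta^p)$ with

$$\zeta^x\in f(x,p)+\partial R(x),\qquad\zeta^p\in-(y_jB_jx)_j+N_{\mathcal P}(p),\tag{S5}$$

where $N_{\mathcal P}$ is the normal cone. We call $\omega$ *critical* if $0\in\partial H(\omega)$.

We use the nonsmooth Łojasiewicz inequality [15, Theorem 3.1]. It applies to subanalytic functions that have closed domain and are continuous on it, and hence to $H$. For every critical $\omega^*$, it provides $\theta\in[1/2,1)$ and $C$ such that

$$|H(\omega)-H(\omega^*)|^\theta\le C\|\zeta\|\qquad\text{for all }\omega\text{ near }\omega^*,\ \zeta\in\partial H(\omega).\tag{S6}$$

**Lemma 2.** *For every stationary $x^*$, there are $\theta\in[1/2,1)$ and $C$ such that*

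$$|\Phi(x)-\Phi(x^*)|^{2\theta}\le C\Delta(x)\qquad\text{for all }x\text{ near }x^*.$$

*If (S6) holds with $\theta=1/2$ at all critical points, one may take $\theta=1/2$.*

*Proof.* Let $(p,r)$ attain (2). As in the Brøndsted–Rockafellar argument, let $p'$ minimize $\varepsilon(x,\cdot)+\frac12\|\cdot-p\|^2$ over $\mathcal P$. Then

$$\varepsilon(x,p')+\tfrac12\|p'-p\|^2\le\Delta(x),\qquad\zeta:=(f(x,p')+r,\ p-p')\in\partial H(x,p').$$

Since $f$ is affine in $p$, we have $\|\zeta\|^2\le C\Delta(x)$.

The critical points of the form $(x^*,p^*)$ form a compact set. At each of them $p^*$ minimizes $\varepsilon(x^*,\cdot)$, so $H(x^*,p^*)=\Phi(x^*)$. Cover this set by finitely many open neighborhoods on which (S6) holds with common $\theta$ and $C$.

By compactness of $\mathcal P$ and closedness of the graph of $\partial H$, the point $(x,p')$ lies in their union whenever $\|x-x^*\|$ and $\Delta(x)$ are small enough. Then

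$$|\Phi(x)-\Phi(x^*)|\le|H(x,p')-\Phi(x^*)|+\varepsilon(x,p')\le C\Delta(x)^{1/(2\theta)}.$$

Where $\Delta(x)$ is bounded away from zero, the claim follows from local boundedness of $\Phi$. ∎

In particular, $\Phi$ takes finitely many values on any compact set of stationary points.

Suppose now that the iterates are bounded, $\Delta_t\to0$ and $\Phi_t\to\Phi_\infty$. All cluster points are then stationary with value $\Phi_\infty$. A finite cover of the cluster set gives

$$|\Phi_t-\Phi_\infty|^{2\theta}\le C\Delta_t\qquad\text{for all large }t.\tag{S7}$$

### S3. Proof of Convergence Theorem 1

**(a)** By (S4), $\Phi_t+V_t$ is nonincreasing, and $V_0=0$. Hence the iterates are bounded. Summing (S4) gives the bound on $\sum_t\Delta_t$. Lower semicontinuity of $\Delta$ shows that all cluster points are stationary.

**(b)** Summing (S4) also gives $\sum_t(1-\beta_t^2)V_t<\infty$ and $a(x^t)-a(u^t)\to0$. The first fact implies $\liminf V_t=0$. The sequence $\Phi_t+V_t$ converges, and $\Phi_t$ has finitely many cluster values by Section S2. Hence $V_t$ has finitely many cluster values.

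Let $(p,r)$ attain (2) at $x=x^t$. Homogeneity gives $\langle r,x\rangle=R(x)$, so

$$\langle f(x,p)+r,x\rangle=\Phi(x)+\varepsilon(x,p)+\tfrac12\|Bx\|^2-\tfrac12\|y\|^2.$$

Since $\Delta_t\to0$, the sequence $\Phi_t+\frac12\|Bx^t\|^2$ converges. Therefore $V_t-\frac12\|Bx^t\|^2$ converges as well. Next,

$$\|Bu^t\|^2-\|Bx^t\|^2=\beta_t\big(\|Bx^t\|^2-\|Bx^{t-1}\|^2\big)+\beta_t(1+\beta_t)\|Bd^t\|^2.$$

The left side equals $\|a(u^t)\|^2-\|a(x^t)\|^2$ and tends to zero. As $\beta_t\to1$, it follows that $\limsup(V_t-V_{t-1})\le0$.

If $\limsup V_t>0$, then $V_t$ crosses every level in $(0,\limsup V_t)$ upward infinitely often, by steps tending to zero. Each such level is then a cluster value, which is a contradiction. Thus $V_t\to0$, and $\Phi_t$ converges.

**(c)** Put $\tau=(\eta L-1)_+$. The step condition gives $\tau(1+\bar\beta)<1-\bar\beta$. We have $M\succeq-(\tau/\eta)I$ and

$$\|w\|^2\le(1+\bar\beta)\big(\|d^{t+1}\|^2+\bar\beta\|d^t\|^2\big).$$

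Set $c_1=1-\tau(1+\bar\beta)>\bar\beta$. Since $\bar\beta^2+\tau\bar\beta(1+\bar\beta)\le\bar\beta$, inequality (S2) yields

$$\Phi_{t+1}+c_1V_{t+1}+\varepsilon(x^+,p)\le\Phi_t+\bar\beta V_t.$$

Choose $c\in(\bar\beta,c_1)$ and put $E_t=\Phi_t+cV_t$. By (S3), $\Delta_{t+1}\le\varepsilon(x^+,p)+C(V_t+V_{t+1})$. Hence

$$\Delta_{t+1}+V_{t+1}\le C(E_t-E_{t+1}).\tag{S8}$$

It follows that the iterates are bounded, $\Delta_t\to0$, $V_t\to0$ and $\Phi_t\to\Phi_\infty$. The numbers $e_t=E_t-\Phi_\infty$ decrease to zero. By (S7) and (S8), for large $t$,

$$e_{t+1}^{2\theta}\le C(e_t-e_{t+1}).$$

The rest is the standard argument of [16]. If some $e_t$ vanishes, the sequence is eventually constant by (S8). If $\theta=1/2$, then $e_t$ decays geometrically, and by (S8) so does $\|d^t\|$.

Otherwise, $e_{t+1}^{1-2\theta}-e_t^{1-2\theta}$ is eventually bounded below by a positive constant. This follows from the recursion when $e_{t+1}\ge e_t/2$, and is immediate when $e_{t+1}<e_t/2$. Hence $e_t=O(t^{-1/(2\theta-1)})$, where $1/(2\theta-1)>1$. By (S8) and the Cauchy–Schwarz inequality,

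$$\sum_{T<t\le2T}\|d^t\|\le C\sqrt{Te_T}.$$

The right side is summable over $T=1,2,4,\dots$. The sequence therefore has finite length, and its limit is stationary because $\Delta_t\to0$. ∎

### S4. The Generic Exponent

Let $\alpha(x)$ be the vector of all amplitudes $a_j(x)$ and $|D_lx|$. Throughout this section, all $y_j$ are positive. By (S5), for each $\zeta\in\partial H(x,p)$ there are $c_j\ge0$ with

$$B_jx=c_jp_j+O(\|\zeta\|),\qquad c_j(1-\|p_j\|)=0.\tag{S9}$$

In particular, both $c_j$ and $\langle p_j,B_jx\rangle$ equal $a_j(x)+O(\|\zeta\|)$.

The first lemma reduces the exponent to a bound on amplitudes. It needs no genericity.

**Lemma 3.** *Let $\omega^*=(x^*,p^*)$ be critical. For $\omega=(x,p)$ near $\omega^*$ and $\zeta\in\partial H(\omega)$,*

$$|H(\omega)-H(\omega^*)|\le C\delta^2,\qquad\text{where }\delta=\|\zeta\|+\|\alpha(x)-\alpha(x^*)\|.$$

*Proof.* We may assume that $\delta$ is small. Call an index $j$ or $l$ *null* if its amplitude at $x^*$ vanishes. Denote the other amplitudes at $x^*$ by $a_j^*$ and $\alpha_l^*$.

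For a non-null $j$, (S9) gives $\|p_j\|=1$ and $B_jx=a_j^*p_j+O(\delta)$. Expanding $\|B_jx-a_j^*p_j\|^2$, we obtain

$$\langle p_j,B_jx\rangle=\frac{a_j^*}2+\frac{\|B_jx\|^2}{2a_j^*}+O(\delta^2).$$

For a non-null $l$, we have similarly

$$|D_lx|=\frac{\alpha_l^*}2+\frac{|D_lx|^2}{2\alpha_l^*}+O(\delta^2),\qquad\operatorname{sgn}D_lx=\frac{D_lx}{\alpha_l^*}+O(\delta).$$

Define the fixed Hermitian matrix

$$Z=Q-\sum_{j\text{ non-null}}\frac{y_j}{a_j^*}B_j^{\mathsf H}B_j+\sum_{l\text{ non-null}}\frac{\lambda_l}{\alpha_l^*}D_l^{\mathsf H}D_l.$$

Write the subgradient of $R$ occurring in $\zeta^x$ as $\sum_l\lambda_lD_l^{\mathsf H}s_l$, with $s_l\in\partial|\cdot|(D_lx)$, and set

$$h=-\sum_{j\text{ null}}y_jB_j^{\mathsf H}p_j+\sum_{l\text{ null}}\lambda_lD_l^{\mathsf H}s_l.$$

Then, for a constant $H_0$ independent of $\omega$ and $\zeta$,

$$H(\omega)=H_0+\tfrac12\langle x,Zx\rangle+\langle h,x\rangle+O(\delta^2),\qquad Zx+h=O(\delta).\tag{S10}$$

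Let $P$ be the orthogonal projector onto the common kernel of the null $B_j$ and $D_l$. Write $x_\parallel=Px$ and $x_\perp=x-Px$. Then $Ph=0$. Also $x_\perp=O(\delta)$, because the null amplitudes at $x$ are $O(\delta)$. Therefore

$$\langle h,x\rangle=\langle h,x_\perp\rangle=-\langle Zx,x_\perp\rangle+O(\delta^2).$$

The mixed terms in (S10) now cancel. With $Z_0=PZP$, we are left with

$$H(\omega)=H_0+\tfrac12\langle x_\parallel,Z_0x_\parallel\rangle+O(\delta^2),\qquad Z_0x_\parallel=O(\delta).$$

Every Hermitian matrix satisfies $|\langle v,Z_0v\rangle|\le\|Z_0^\dagger\|\,\|Z_0v\|^2$, where $\dagger$ denotes the pseudoinverse. Hence $H(\omega)=H_0+O(\delta^2)$. Taking $\omega=\omega^*$ and $\zeta=0$ shows that $H_0=H(\omega^*)$. ∎

We use the following standard facts about semialgebraic sets and maps [17]:

- They are preserved by first-order definitions, and they admit cell decompositions and semialgebraic selections.
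- A semialgebraic map on an open set is $C^1$ on a dense open subset.
- A semialgebraic set with empty interior is Lebesgue null.

The next lemma is a consequence of Puiseux's theorem with parameters [18]. We include a proof for completeness.

**Lemma 4.** *Let $U$ be a nonempty open box and $\varphi:U\times(0,s_0)\to\mathbb R$ a semialgebraic function. After replacing $U$ by a smaller nonempty open box and decreasing $s_0$, the function $\varphi(\pi,s)$ is $C^1$ and satisfies $\|\nabla_\pi\varphi\|\le C|\varphi|$.*

*Proof.* By cell decomposition we may assume that $\varphi$ is continuous. It is a root of a nonzero square-free polynomial whose coefficients are polynomials in $(\pi,s)$. Write the product of the leading coefficient and the discriminant as $s^mq(\pi,s)$ with $q(\cdot,0)\not\equiv0$. Choose $\pi_0\in U$ with $q(\pi_0,0)\ne0$.

On a small complex polydisc about $(\pi_0,0)$, with $\{s=0\}$ removed, the roots form a finite unramified covering and are $O(|s|^{-m})$. After a substitution $s=\sigma^N$, they become single-valued holomorphic functions with at most a pole along $\sigma=0$. By continuity, $\varphi$ agrees with one of them for real $\pi$ and $\sigma>0$.

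Thus either $\varphi\equiv0$ there, or $\varphi=\sigma^k\psi(\pi,\sigma)$ with $k\in\mathbb Z$, $\psi$ holomorphic and $\psi(\cdot,0)\not\equiv0$. Near a real point where $\psi(\pi,0)\ne0$, the quotient $\nabla_\pi\varphi/\varphi=\nabla_\pi\psi/\psi$ is bounded. ∎

**Lemma 5.** *In each family of Theorem 2, for almost every parameter $\pi$, inequality (S6) holds with $\theta=1/2$ at every critical point of $H=H_\pi$.*

*Proof.* Call $\pi$ *bad* if there is a critical point $\omega^*$ such that, for every $s\in(0,1)$, some $\omega$ and $\zeta\in\partial H_\pi(\omega)$ satisfy

$$\|\omega-\omega^*\|<s,\qquad\|\zeta\|^2<s|W|,\qquad\text{where }W=H_\pi(\omega)-H_\pi(\omega^*).\tag{S11}$$

The conclusion holds for every parameter that is not bad. The bad set is semialgebraic, so it suffices to show that it contains no open box $U$. Suppose that it does.

*Step 1: differentiation in the parameters.* Choose $\omega^*(\pi)$, $\omega(\pi,s)$ and $\zeta(\pi,s)$ semialgebraically. Shrink $U$ so that $\omega^*(\pi)$ and $H_\pi(\omega^*(\pi))$ are bounded and $C^1$. Apply Lemma 4 successively to $W$ and to the real coordinates of $\omega$, which are bounded. On a smaller set $U\times(0,s_0)$, these functions are $C^1$ and

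$$\|\partial_\pi\omega\|\le C,\qquad\|\nabla_\pi W\|\le C|W|.$$

Let $G(\pi,\omega)$ be the gradient of $H_\pi(\omega)$ in $\pi$ at fixed $\omega$. It is jointly continuous. Since $H_\pi$ is a polynomial plus a convex function,

$$H_{\pi'}(\omega')\ge H_\pi(\omega)+\langle G(\pi,\omega),\pi'-\pi\rangle+\langle\zeta,\omega'-\omega\rangle-o(\|\pi'-\pi\|+\|\omega'-\omega\|).$$

Substitute $\omega'=\omega(\pi',s)$. The left side is differentiable in $\pi'$, so its gradient at $\pi$ must equal $G(\pi,\omega)+(\partial_\pi\omega)^{\mathsf T}\zeta$. The same argument applies to $\omega^*$ with subgradient zero. Subtracting gives

$$G(\pi,\omega)-G(\pi,\omega^*)=\nabla_\pi W-(\partial_\pi\omega)^{\mathsf T}\zeta=O(\xi),\qquad\xi:=|W|+\|\zeta\|.\tag{S12}$$

From now on, fix $\pi\in U$ and let $s\to0$. Then $\omega\to\omega^*$ and $\xi\to0$.

*Step 2: the amplitudes satisfy $\alpha(x)-\alpha(x^*)=O(\xi)$.* We have $\partial H/\partial y_j=y_j-\langle p_j,B_jx\rangle$. In all three families, (S9) and (S12) therefore give $a(x)-a(x^*)=O(\xi)$. It remains to treat the amplitudes $|D_lx|$.

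*Family 1.* Here $\partial H/\partial\lambda_l=|D_lx|$, so (S12) applies directly.

*Family 2.* The map $\alpha$ is Lipschitz and phase invariant. It suffices to show that $x$ is within $O(\xi)$ of a phase rotation of $x^*$. If $x^*=0$, this follows from injectivity of $B$.

If $x^*\neq0$, we use a familiar consequence of injectivity (compare [19]). The real-linear map $v\mapsto(\langle B_jx^*,B_jv\rangle)_j$ is injective on $\{v:\langle v,\mathrm ix^*\rangle=0\}$. Indeed, a vector in its kernel satisfies $a(x^*+v)=a(x^*-v)$, so $x^*+v=e^{\mathrm i\phi}(x^*-v)$ with $e^{\mathrm i\phi}\ne-1$. Thus $v=\mathrm i\tan(\phi/2)x^*$, which forces $v=0$.

Let $x^*+v$ be the phase rotation of $x$ nearest to $x^*$. Then $\langle v,\mathrm ix^*\rangle=0$, $v\to0$, and

$$a_j(x)^2-a_j(x^*)^2=2\langle B_jx^*,B_jv\rangle+O(\|v\|^2).$$

Hence $v=O(\xi)$.

*Family 3.* For $X\in\mathbb C^{n\times n}$, the derivative of $H$ in the direction $(A_kX)_k$ is $\langle f(\omega),Xx\rangle$. So (S12) gives

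$$f(\omega)x^{\mathsf H}-f(\omega^*)(x^*)^{\mathsf H}=O(\xi).\tag{S13}$$

Take the real part of the trace and use $\langle\zeta^x,x\rangle=\langle f(\omega),x\rangle+R(x)$. This yields $R(x)=R(x^*)+O(\xi)$. If $R(x^*)=0$, then all $D_lx^*$ vanish and all $|D_lx|$ are $O(\xi)$, as required.

Otherwise $\langle f(\omega^*),x^*\rangle=-R(x^*)\ne0$, so $f(\omega^*)\ne0$ and $Bx^*\ne0$. Multiply (S13) on the right by the projector onto $(\mathbb Cx^*)^\perp$. Since $f(\omega)\to f(\omega^*)$, we obtain $x=cx^*+O(\xi)$ for some $c\in\mathbb C$. Finally, $\|Bx\|=\|a(x)\|=\|Bx^*\|+O(\xi)$ gives $|c|=1+O(\xi)$. This completes Step 2.

*Step 3: contradiction.* Lemma 3, Step 2 and (S11) give

$$|W|\le C(W^2+\|\zeta\|^2)\le C(|W|+s)|W|.$$

By (S11), $W\ne0$. Hence $1\le C(|W|+s)$, which is impossible as $s\to0$. ∎

### S5. Proof of Convergence Theorem 2

Exclude the null set of Lemma 5. By Theorem 1 and Lemma 2, (S7) holds with $\theta=1/2$. Part (b) is then the geometric case in the proof of Theorem 1(c).

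For part (a), put $e_t=\Phi_t+V_t-\Phi_\infty$. By (S4) and Theorem 1(b), $e_t$ decreases to zero. Inequalities (S4) and (S7) give

$$e_{t+1}+\Delta_{t+1}\le\beta_t^2e_t+(1-\beta_t^2)(\Phi_t-\Phi_\infty)\le\beta_t^2(e_t+\Delta_t)$$

for all large $t$, since eventually $C(1-\beta_t^2)\le\beta_t^2$. As $\prod_{i=1}^t\frac{i}{i+3}=O(t^{-3})$, we obtain $e_t+\Delta_t=O(t^{-6})$.

By (S7), $|\Phi_t-\Phi_\infty|=O(t^{-6})$, and hence $V_t=O(t^{-6})$. Thus $\|d^t\|=O(t^{-3})$. Summing the tail proves convergence at rate $O(t^{-2})$. The limit is stationary by Theorem 1(a). ∎

### S6. Proof of Proposition 2

Put $\delta_j=a_j(z)-\langle\operatorname{sgn}B_jx^t,B_jz\rangle\ge0$. If $B_jx^t\ne0$, then

$$a_j(z)\delta_j=\tfrac12\|B_jz-a_j(z)\operatorname{sgn}B_jx^t\|^2\le2\|B_j(z-x^t)\|^2.$$

If $B_jx^t=0$, the same upper bound follows from $\delta_j\le2a_j(z)$. Moreover,

$$(y_j-a_j(u^t))_+\le\nu a_j(z)+|a_j(z)-a_j(u^t)|.$$

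Young's inequality now gives

$$\Gamma(z)\le\sum_j\big(\nu a_j(z)\delta_j+\tfrac12\delta_j^2\big)\le2L\|x^t-z\|^2\Big(\nu+\frac{L\|x^t-z\|^2}{a_{\min}^2}\Big).\tag{S14}$$

We insert this error into the argument of [3]. Let

$$\tau_t=\frac{t+2}2,\qquad v^t=\tau_tx^t-(\tau_t-1)x^{t-1},\qquad\mathcal E_t=2\eta\tau_t^2(\Phi_t-\Phi(z))+\|v^t-z\|^2.$$

Then $v^t=\tau_{t+1}u^t-(\tau_{t+1}-1)x^t$ and $\tau_{t+1}(\tau_{t+1}-1)\le\tau_t^2$.

In (S1), drop the nonnegative terms $\varepsilon(x^+,p)$ and $\frac12\langle w,Mw\rangle$. Add the resulting inequalities at the comparison points $x^t$ and $z$, with weights $\tau_{t+1}(\tau_{t+1}-1)$ and $\tau_{t+1}$. Using $\Gamma(x^t)\le0$ and completing squares, we get

$$\mathcal E_{t+1}\le\mathcal E_t+2\eta\tau_{t+1}\Gamma(z).$$

Each $x^t$ is a convex combination of $v^0,\dots,v^t$. As long as $\mathcal E_0,\dots,\mathcal E_t\le2\mathcal E_0$, we therefore have $\|x^t-z\|^2\le2\mathcal E_0$. By (S14) and $\eta L\le1$,

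$$\mathcal E_{t+1}-\mathcal E_t\le8\tau_{t+1}\mathcal E_0\big(\nu+2L\mathcal E_0/a_{\min}^2\big).$$

Since $\sum_{t<T}\tau_{t+1}=T(T+5)/4$, the hypothesis on $T$ and induction give $\mathcal E_T\le2\mathcal E_0$. This implies the stated bound. ∎
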